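\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}\newcommand{\uu}{\bm{u}}\newcommand{\vv}{\bm{v}}
\newcommand{\va}{\bm{a}}\newcommand{\vb}{\bm{b}}\newcommand{\vc}{\bm{c}}
\newcommand{\vq}{\bm{q}}\newcommand{\vr}{\bm{r}}\newcommand{\ve}{\bm{e}}
\newcommand{\vn}{\bm{n}}\newcommand{\xs}{\hat{\bm{x}}^{\star}}
\newcommand{\I}{\mathbf{I}}\newcommand{\K}{\mathbf{K}}\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}\newcommand{\W}{\mathbf{W}}\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}\newcommand{\Dm}{\mathbf{D}}\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Gm}{\mathbf{G}}\newcommand{\Sm}{\mathbf{S}}\newcommand{\E}{\mathbf{E}}
\newcommand{\OI}{\mathsf{I}}\newcommand{\OJ}{\mathsf{J}}\newcommand{\OF}{\mathsf{F}}
\newcommand{\OU}{\mathsf{U}}\newcommand{\tp}{\mathsf{T}}\newcommand{\prox}{\mathsf{prox}}
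\newcommand{\reals}{\mathbb{R}}
\newcommand{\rhop}{\rho_{\mathrm p}}\newcommand{\rhoc}{\rho_{\mathrm c}}
\newcommand{\zp}{\zeta_{\mathrm p}}\newcommand{\zc}{\zeta_{\mathrm c}}
\newcommand{\sigc}{\sigma_{\mathrm c}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\sf A Short Convergence Proof for Optimization Filters\\ in Stochastic Time-Varying Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Simonetto and Massioni that bounds the tracking error of a prediction-correction filter whose matrix gain solves a semidefinite program. Its proof uses dissipativity theory and a quadratic Lyapunov function. We show that only the smallest eigenvalue of the Lyapunov matrix matters, so that every feasible gain makes the error contract in the Euclidean norm. The theorem follows in a few lines, with one constant removed from the bound. The same observation shows that the program minimizes the bound exactly, and that its optimal Lyapunov matrix is the identity whenever the drift bound is positive. We also derive the error model from the assumptions on the cost, correct three slips in the printed statement, and recover the bounds for scalar and parameter-varying gains.
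\end{abstract}

\section{Introduction}

Many decisions in control and signal processing are computed from data that are noisy and whose distribution drifts. After sampling, the task is to follow the trajectory
\begin{equation}\label{eq:problem}
\xs_k=\arg\min_{\x\in\reals^n}\ \E_{\y\sim\mathcal Y_k}[f(\x;\y)]+g(\x),\qquad k\ge1,
\end{equation}
where $f$ is smooth and strongly convex in $\x$, the function $g$ is closed, convex and proper, and one sample $\y_k\sim\mathcal Y_k$ arrives at each step.

Simonetto and Massioni~\cite{SM} treat this as a filtering problem. They compute a prediction $\w_k$, correct it with the new sample to get $\uu_k$, and output $\x_k=(\I-\K)\w_k+\K\uu_k$. Their main theorem, \cite[Theorem~2]{SM}, obtains the gain $\K$ from a semidefinite program and certifies that
\begin{equation}\label{eq:AE}
\mathrm{AE}:=\limsup_{k\to\infty}\E\|\x_k-\xs_k\|\le\frac{\gamma_1\rho\Delta+\gamma_2}{1-\rho}.
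\end{equation}
Here $\rho\in(0,1)$ is a chosen rate, $\Delta$ bounds the drift of the optimizer, and $\gamma_1\ge1$, $\gamma_2\ge0$ are variables of the program. Their proof sets up an auxiliary matrix inequality by the $S$-procedure and deduces a dissipation inequality in a norm weighted by a matrix $\X$. It then returns to the Euclidean norm at the price of the factor $\gamma_1$. Finally, it splits the auxiliary inequality into blocks and transforms these into the constraints of the program.

In this paper, we ask whether the weighted norm is needed. The previous error affects the next one only through two Euclidean bounds, one on the prediction and one on the correction. Accordingly, the only constraint that involves the rate has the form $\rho^2\X\succeq c\,\I$ with $c$ a scalar, and it sees only the smallest eigenvalue $m$ of $\X$. Replacing $\X$ by $m\I$ therefore costs nothing, and the bound can be read directly from the program.

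\subsection{Contributions}

$\bullet$ We prove \eqref{eq:AE}, with $\gamma_1$ replaced by $1$, at every feasible point (Theorem~\ref{th:main}(i)). The proof keeps the Schur complement and the geometric series of~\cite{SM}. It needs no Lyapunov function, auxiliary matrix inequality, or conversion between norms.

$\bullet$ We show that the program minimizes the right-hand side of \eqref{eq:AE}, where \cite{SM} shows that it minimizes a majorant. We also show that every minimizer has $\X=\I$ if $\Delta>0$ (Theorem~\ref{th:main}(ii)).

$\bullet$ The theorem of~\cite{SM} is posed for an abstraction of the algorithm. As a complement, we prove the bound for isotropic noise weights from the assumptions on the cost and the data alone (Theorem~\ref{th:alg}).

\subsection{Related work}

A survey of time-varying optimization is~\cite{survey}. The closest work to ours is~\cite{SM}, from which we take the algorithm, the abstraction and the design problem. We know of no other proof of its theorem, and we use none of its lemmas.

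That an inexact contraction tracks a drifting fixed point is well known; see Bernstein and Dall'Anese~\cite{BD}. Our proof reduces the matrix gain to this situation. Bastianello, Carli and Simonetto~\cite{BCS} analyze deterministic prediction-correction methods, which correspond to $\K=\I$. The prediction estimate in our Proposition~\ref{pr:model} is theirs, in the stochastic form given in~\cite{SM}, and we reprove it. The recent work~\cite{MCOH} treats such methods under a computational budget, again without a gain.

The analysis of algorithms by quadratic constraints was popularized by Lessard, Recht and Packard~\cite{LRP}. Syed, Dall'Anese and Hu~\cite{SDH} apply it to online methods with scalar coefficients, working in the Euclidean norm from the outset. What we add is that this norm loses nothing in the matrix gain design of~\cite{SM}, even when the noise weights are anisotropic. Finally, the completion of squares in the proof of Theorem~\ref{th:alg} is the classical one behind the Kalman gain and the linear fusion of two estimates; see, e.g.,~\cite[Section~2]{CAPD}.

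\medskip\noindent{\bf Organization.} Section~\ref{sec:form} fixes the setting, Section~\ref{sec:design} states the main theorem, and Section~\ref{sec:var} gives the complements. Proofs are collected in the Appendix. The proof of the main theorem is all in Appendix~\ref{ap:main}.

\medskip\noindent{\bf Notation.} Vectors and matrices are bold, and $(\va,\vb)$ is a stacked vector. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\preceq$ for the semidefinite order on symmetric matrices, and $\OU^{\circ s}$ for the $s$-fold composition of a map. The proximal map is $\prox_{\alpha g}(\x)=\arg\min_{\vv}\{g(\vv)+\|\vv-\x\|^2/(2\alpha)\}$.

\section{Problem formulation and assumptions}\label{sec:form}

Let $\OF_k(\x)=\E_{\y\sim\mathcal Y_k}[\nabla_{\x}f(\x;\y)]$ be the gradient of the expected cost in~\eqref{eq:problem}. Let $\OJ_k$ be a possibly random prediction of $\OF_k$, available before $\y_k$ arrives. The hypotheses are those of~\cite{SM}, except that we need the second noise bound only at the optimizer.

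\begin{assumption}\label{as:1}
Each $f(\cdot\,;\y)$ is twice differentiable, $\mu$-strongly convex and $L$-smooth. Each $\OJ_k$ is $\mu$-strongly monotone and $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:2}
For all $k$, we have $\E\|\OJ_k(\xs_k)-\OF_k(\xs_k)\|\le\tau$ and $\E\|\nabla_{\x}f(\xs_k;\y_k)-\OF_k(\xs_k)\|\le\sigma$.
\end{assumption}

\begin{assumption}\label{as:3}
For all $k$, we have $\|\xs_{k+1}-\xs_k\|\le\Delta$.
\end{assumption}

Fix integers $P,C\ge0$ and step sizes $0<\alpha<2\mu/L^2$, $0<\beta<2/L$. The prediction and correction maps are
\[
\Phi_k=[\prox_{\alpha g}\circ(\OI-\alpha\OJ_k)]^{\circ P},\qquad
\Psi_k=[\prox_{\beta g}\circ(\OI-\beta\nabla_{\x}f(\cdot\,;\y_k))]^{\circ C}.
\]
The filter \cite[Algorithm~2]{SM} with gain $\K\in\reals^{n\times n}$ starts from $\w_1=\mathbf 0$ and iterates
\begin{equation}\label{eq:filter}
\uu_k=\Psi_k(\w_k),\qquad \x_k=(\I-\K)\w_k+\K\uu_k,\qquad \w_{k+1}=\Phi_{k+1}(\x_k).
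\end{equation}
The gain is designed for the error model of \cite[Section~5.1]{SM}, which we write in error coordinates.

\begin{definition}\label{def:abs}
Let $\omega_1,\omega_2\ge0$ and $\Q,\R\in\reals^{n\times n}$, and put $d_k=\|\x_k-\xs_{k+1}\|$. The iterates \emph{fit the abstraction} if $\E\|\x_1\|<\infty$ and, for all $k\ge1$,
\begin{gather}
\w_{k+1}-\xs_{k+1}=\va_k+\Q\vq_k,\qquad \uu_{k+1}-\xs_{k+1}=\vb_k+\R\vr_k,\label{eq:split}\\
\|\va_k\|\le\omega_1d_k,\qquad \|\vb_k\|\le\omega_1\omega_2d_k,\label{eq:qc}
\end{gather}
where the noise $\ve_k=(\vq_k,\vr_k)$ satisfies $\E\|\ve_k\|\le1$.
\end{definition}

The vectors $\va_k,\vb_k$ are the errors of the ideal prediction and correction, and \eqref{eq:qc} is the pair of quadratic constraints of~\cite{SM}. The noise may be biased and may depend on the iterates in any way.

\section{Filter design in the Euclidean norm}\label{sec:design}

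Fix $\rho\in(0,1)$. The variables of the design problem are a symmetric matrix $\X$, a matrix $\W$, and nonnegative scalars $\lambda_1,\lambda_2,\gamma_1,\gamma_2$. With
\[
\Dm=\diag(\lambda_1\I_n,\ \lambda_2\I_n,\ \gamma_2^2\I_{2n}),\qquad
\Mm=[\,\X-\W,\ \ \W,\ \ (\X-\W)\Q,\ \ \W\R\,],
\]
the problem of \cite[Theorem~2]{SM} is
\begin{subequations}\label{eq:sdp}
\begin{align}
\text{minimize}\quad&\gamma_1^2\rho^2\Delta^2+\gamma_2^2\\
\text{subject to}\quad&\rho^2\X\succeq(\lambda_1\omega_1^2+\lambda_2\omega_1^2\omega_2^2)\,\I,\label{eq:rate}\\
&\I\preceq\X\preceq\gamma_1^2\I,\label{eq:norm}\\
&\begin{bmatrix}-\Dm&\Mm^\tp\\ \Mm&-\X\end{bmatrix}\preceq0.\label{eq:lmi}
\end{align}
\end{subequations}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:3} hold.
\begin{enumerate}
\item[(i)] Take any feasible point of Problem~\eqref{eq:sdp} and run the filter~\eqref{eq:filter} with $\K=\X^{-1}\W$. If the iterates fit the abstraction, then for all $k\ge1$,
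\begin{equation}\label{eq:bound}
\E\|\x_k-\xs_k\|\le\rho^{k-1}\,\E\|\x_1-\xs_1\|+\frac{\rho\Delta+\gamma_2}{1-\rho}.
\end{equation}
In particular, \eqref{eq:AE} holds.
\item[(ii)] Every minimizer of Problem~\eqref{eq:sdp} minimizes both $\gamma_2$ and $\gamma_1\rho\Delta+\gamma_2$ over the feasible set. If $\Delta>0$, it has $\gamma_1=1$ and $\X=\I$, so that $\K=\W=\W\X^{-1}$.
\end{enumerate}
\end{theorem}

Part~(i) contains the convergence claim of \cite[Theorem~2]{SM}. Part~(ii) sharpens its closing claim, that solving the program reduces the error bound. It also shows that $\X$ and $\gamma_1$ can be deleted from the program.

\begin{remark}[The printed statement]\label{rem:print}
Our statement departs from the printed one in three places. In each, the two agree except in cases where the printed version can fail, as Appendix~\ref{ap:ex} shows.

(a) The gain is printed as $\W\X^{-1}$, whereas the Schur complement of~\eqref{eq:lmi} yields $\X^{-1}\W$. By part~(ii), the printed formula is nevertheless correct for every $\Delta>0$. It can fail for $\Delta=0$.

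(b) We allow any $\omega_1,\omega_2$ for which \eqref{eq:qc} holds. If $\zp,\zc$ are the contraction factors of $\Phi_k,\Psi_k$, the algorithm gives $\omega_1=\zp$ and $\omega_2=\zc$. The printed value $\omega_2=\zc\zp$ counts the prediction twice.

(c) The block $\Mm^\tp$ is printed with $\Q,\R$ in place of $\Q^\tp,\R^\tp$. For symmetric weights there is no difference. Otherwise the transposes are needed.
\end{remark}

\section{Special cases and variations}\label{sec:var}

\subsection{From the algorithm to the abstraction}

Put $\rhop=\sqrt{1-2\alpha\mu+\alpha^2L^2}<1$ and $\rhoc=\max\{|1-\beta\mu|,|1-\beta L|\}<1$. With the convention $0^0=1$, define
\[
\zp=\rhop^P,\qquad \zc=\rhoc^C,\qquad \sigc=\frac{\beta\sigma}{1-\rhoc},\qquad
s_1=\begin{cases}(1+\zp)\tau/\mu,&P\ge1,\\0,&P=0,\end{cases}\qquad s_2=\zc s_1+\sigc .
\]

\begin{proposition}\label{pr:model}
Under Assumptions~\ref{as:1}--\ref{as:2}, for any gain, we have $\E\|\x_1\|<\infty$ and
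\[
\w_{k+1}-\xs_{k+1}=\va_k+\vn^1_k,\qquad \uu_{k+1}-\xs_{k+1}=\vb_k+\vn^2_k,
\]
where \eqref{eq:qc} holds with $\omega_1=\zp$, $\omega_2=\zc$, and $\E\|\vn^i_k\|\le s_i$ for $i=1,2$.
\end{proposition}

Thus the iterates always fit the abstraction with $\Q=2s_1\I$ and $\R=2s_2\I$. Anisotropic weights express further knowledge about the noise, and they are a modeling hypothesis here as in~\cite{SM}.

In~\cite{SM} the weights have the smaller norms $\sqrt2s_1$ and $\sqrt2s_2$, so that $\E\|\vq_k\|,\E\|\vr_k\|\le1/\sqrt2$. These two bounds do not imply $\E\|\ve_k\|\le1$: if $\vq_k$ and $\vr_k$ are supported on disjoint events, $\E\|\ve_k\|$ can equal $\sqrt2$. For isotropic weights, the smaller scaling is still valid.

\begin{theorem}\label{th:alg}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and set $\omega_1=\zp$, $\omega_2=\zc$, $\Q=\sqrt2s_1\I$, $\R=\sqrt2s_2\I$. For any minimizer of Problem~\eqref{eq:sdp}, the filter~\eqref{eq:filter} with $\K=\X^{-1}\W$ satisfies \eqref{eq:bound}, and hence~\eqref{eq:AE}.
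\end{theorem}

\subsection{Scalar and parameter-varying gains}

\begin{remark}[Scalar gains]
Let $\K=\chi\I$ with $\chi\in[0,1]$, and suppose that $\varrho=(1-\chi)\zp+\chi\zp\zc<1$. Proposition~\ref{pr:model} and the triangle inequality give $\E\|\x_{k+1}-\xs_{k+1}\|\le\varrho\,(\E\|\x_k-\xs_k\|+\Delta)+(1-\chi)s_1+\chi s_2$. Hence $\mathrm{AE}\le[\varrho\Delta+(1-\chi)s_1+\chi s_2]/(1-\varrho)$, which is the bound of \cite[Theorem~1]{SM}.
\end{remark}

\begin{remark}[Parameter-varying gains]
The proof of Theorem~\ref{th:main}(i) treats each step separately and never uses the upper bound on $\X$. So $\X$, $\W$ and $\Q$ may change at every step. In \cite[Theorem~3]{SM}, constraint~\eqref{eq:lmi} is imposed for all $\theta\in[0,1]$ with $\W(\theta)$, $\Q(\theta)$, and $\Y(\theta)=\X_0+(\theta-\nu)\X_1$ in place of $\X$. There $\nu\ge0$, $\X_1\preceq0$, and $\X_0+\X_1$ satisfies the lower bounds in \eqref{eq:rate}--\eqref{eq:norm}. Since $\Y(\theta)\succeq\X_0+\X_1$, so does $\Y(\theta)$. Therefore \eqref{eq:bound} holds for $\K(\theta)=\Y(\theta)^{-1}\W(\theta)$, however fast $\theta$ varies. We make no claim here for the printed order $\W(\theta)\Y(\theta)^{-1}$.
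\end{remark}

\section{Conclusions}

The gain design of~\cite{SM} certifies a Euclidean contraction of the tracking error, and its convergence theorem is the usual tracking estimate for such a contraction. A Lyapunov matrix could help only under a finer model of the prediction and correction than the norm bounds~\eqref{eq:qc}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

Take a feasible point, and let $m\ge1$ be the smallest eigenvalue of $\X$. Put $\K=\X^{-1}\W$ and
\[
\Gm=[\,\I-\K,\ \ \K,\ \ (\I-\K)\Q,\ \ \K\R\,],
\]
so that $\Mm=\X\Gm$. The quadratic form of~\eqref{eq:lmi} at $(\vv,\z)$ is $-\vv^\tp\Dm\vv+2\z^\tp\X\Gm\vv-\z^\tp\X\z$, which is largest at $\z=\Gm\vv$. So \eqref{eq:lmi} is equivalent to $\Gm^\tp\X\Gm\preceq\Dm$. Using $\X\succeq m\I$ here, and taking the smallest eigenvalue in~\eqref{eq:rate}, we get
\begin{equation}\label{eq:key}
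m\,\Gm^\tp\Gm\preceq\Dm,\qquad \lambda_1\omega_1^2+\lambda_2\omega_1^2\omega_2^2\le m\rho^2 .
\end{equation}

(i) By \eqref{eq:key} and \eqref{eq:qc},
\[
\|\Gm(\va_k,\vb_k,\mathbf0)\|^2\le\frac{\lambda_1\|\va_k\|^2+\lambda_2\|\vb_k\|^2}{m}\le\rho^2d_k^2,\qquad
\|\Gm(\mathbf0,\mathbf0,\ve_k)\|\le\gamma_2\|\ve_k\|.
\]
By \eqref{eq:filter} and \eqref{eq:split}, $\x_{k+1}-\xs_{k+1}=\Gm(\va_k,\vb_k,\ve_k)$. Since $d_k\le\|\x_k-\xs_k\|+\Delta$,
\begin{equation}\label{eq:step}
\|\x_{k+1}-\xs_{k+1}\|\le\rho\|\x_k-\xs_k\|+\rho\Delta+\|\Gm(\mathbf0,\mathbf0,\ve_k)\|.
\end{equation}
The last term has expectation at most $\gamma_2$. Taking expectations and iterating gives~\eqref{eq:bound}. Since $\gamma_1\ge1$, \eqref{eq:AE} follows.

(ii) By \eqref{eq:key} and the equivalence above, the replacement
\begin{equation}\label{eq:replace}
(\X,\W,\lambda_1,\lambda_2,\gamma_1,\gamma_2)\ \longmapsto\ (\I,\K,\lambda_1/m,\lambda_2/m,1,\gamma_2)
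\end{equation}
preserves feasibility. So every feasible value of $\gamma_2$ is feasible together with $\gamma_1=1$, the least value that \eqref{eq:norm} allows. A minimizer therefore has the least feasible $\gamma_2$, and it has $\gamma_1=1$ unless $\Delta=0$. In both cases it minimizes $\gamma_1\rho\Delta+\gamma_2$. When $\gamma_1=1$, constraint~\eqref{eq:norm} forces $\X=\I$. \qed

\subsection{Proof of Proposition~\ref{pr:model}}

Proximal maps are nonexpansive. Expanding the square shows that $\OI-\alpha\OJ_k$ is $\rhop$-Lipschitz. The map $\OI-\beta\nabla_{\x}f(\cdot\,;\y)$ is $\rhoc$-Lipschitz, because the Hessian has its eigenvalues in $[\mu,L]$. So, for every realization, $\Phi_k$ is $\zp$-Lipschitz and $\Psi_k$ is $\zc$-Lipschitz. Drop the index $k+1$ from $\Phi,\Psi,\OJ,\OF,\y,\xs$, and set
\[
\va_k=\Phi(\x_k)-\Phi(\xs),\quad \vn^1_k=\Phi(\xs)-\xs,\quad
\vb_k=\Psi(\Phi(\x_k))-\Psi(\Phi(\xs)),\quad \vn^2_k=\Psi(\Phi(\xs))-\xs .
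\]
The decomposition and \eqref{eq:qc} are immediate. To bound the noise we use the optimality condition $-\OF(\xs)\in\partial g(\xs)$.

If $P=0$, then $\vn^1_k=\mathbf0$. Otherwise let $\z$ be the fixed point of the contraction $\prox_{\alpha g}\circ(\OI-\alpha\OJ)$, so that $-\OJ(\z)\in\partial g(\z)$. Strong monotonicity of $\OJ$ and monotonicity of $\partial g$ give
\[
\mu\|\z-\xs\|^2\le\langle\OJ(\z)-\OJ(\xs),\z-\xs\rangle\le\langle\OF(\xs)-\OJ(\xs),\z-\xs\rangle .
\]
Hence $\E\|\z-\xs\|\le\tau/\mu$. Since $\Phi(\z)=\z$, we have $\|\vn^1_k\|\le(1+\zp)\|\z-\xs\|$, and so $\E\|\vn^1_k\|\le s_1$.

Let $\OU$ be one correction step, so that $\Psi=\OU^{\circ C}$. Since $\xs=\prox_{\beta g}(\xs-\beta\OF(\xs))$, Assumption~\ref{as:2} gives $\E\|\OU(\xs)-\xs\|\le\beta\sigma$. Each further step is at most $\rhoc$ times as long as the one before, so $\E\|\Psi(\xs)-\xs\|\le\sigc$. Now $\|\vn^2_k\|\le\zc\|\vn^1_k\|+\|\Psi(\xs)-\xs\|$ gives $\E\|\vn^2_k\|\le s_2$.

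The same estimate at time $1$ gives $\E\|\Psi_1(\mathbf0)-\xs_1\|\le\zc\|\xs_1\|+\sigc$, so $\x_1=\K\Psi_1(\mathbf0)$ is integrable. \qed

\subsection{Proof of Theorem~\ref{th:alg}}

The replacement~\eqref{eq:replace} changes neither $\K$ nor $\gamma_2$, so we may assume that $\X=\I$ and $\Gm^\tp\Gm\preceq\Dm$. Proposition~\ref{pr:model} gives \eqref{eq:split}--\eqref{eq:qc} almost surely, with $\Q\vq_k=\vn^1_k$ and $\R\vr_k=\vn^2_k$. Hence \eqref{eq:step} holds with last term $\|(\I-\K)\vn^1_k+\K\vn^2_k\|$, and it suffices to prove
\begin{equation}\label{eq:goal}
s_1\|\I-\K\|+s_2\|\K\|\le\gamma_2 .
\end{equation}
The last diagonal block of $\Gm^\tp\Gm\preceq\Dm$ says that $\sqrt2\,\|[\,s_1(\I-\K),\ s_2\K\,]\|\le\gamma_2$. This gives \eqref{eq:goal} if $\gamma_2=0$. By the Cauchy--Schwarz inequality, it also gives \eqref{eq:goal} if $\K$ is a multiple of $\I$. We show that the latter holds whenever $\gamma_2>0$.

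If $\lambda_1=0$ then $\K=\I$, and if $\lambda_2=0$ then $\K=\mathbf0$. Otherwise $\Dm\succ0$, and $\Gm^\tp\Gm\preceq\Dm$ is equivalent to $\Gm\Dm^{-1}\Gm^\tp\preceq\I$, since both say that $\|\Gm\Dm^{-1/2}\|\le1$. With $c_i=1/\lambda_i+2s_i^2/\gamma_2^2$ and $\chi=c_1/(c_1+c_2)$,
\[
\Gm\Dm^{-1}\Gm^\tp=c_1(\I-\K)(\I-\K)^\tp+c_2\K\K^\tp=\frac{c_1c_2}{c_1+c_2}\,\I+(c_1+c_2)(\K-\chi\I)(\K-\chi\I)^\tp .
\]
If $\K\ne\chi\I$, this forces $c_1c_2/(c_1+c_2)<1$. The gain $\chi\I$ then satisfies the inequality strictly, so it remains feasible with a smaller $\gamma_2$. This contradicts Theorem~\ref{th:main}(ii). \qed

\subsection{Examples for Remark~\ref{rem:print}}\label{ap:ex}

None of the proofs above depends on these examples.

\begin{example}[The gain $\W\X^{-1}$ when $\Delta=0$]
Let $n=2$, $g=0$ and $f=\frac12(\x-\vc)^\tp\mathbf H(\x-\vc)$, with $\mathbf H\succ0$ not diagonal. Use exact predictions, so that $\Delta=0$ and $\Q=\R=\mathbf0$. Take $\alpha=\beta=\mu/L^2$. Then $\Sm=\I-\alpha\mathbf H$ is positive definite and not diagonal, and so are its positive powers. Choose $P$ with $\zp\le1/2$, then $t>1$ with $t|(\Sm^P)_{12}|>1$, and set
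\[
\rho=\tfrac34,\quad \X=\begin{bmatrix}1&0\\0&t^2\end{bmatrix},\quad \W=\begin{bmatrix}1&0\\t&t^2\end{bmatrix},\quad \lambda_1=2,\quad\lambda_2=2t^2+4,\quad\gamma_1=t,\quad\gamma_2=0.
\]
Constraint~\eqref{eq:lmi} holds because $\|\X^{-1/2}(\X-\W)\|^2=\lambda_1/2$ and $\|\X^{-1/2}\W\|^2\le\lambda_2/2$. Constraint~\eqref{eq:rate} holds for large $C$. The cost is zero, so this point is a minimizer. With $\K=\W\X^{-1}$ we have $\x_k-\vc=-\mathbf A^k\Sm^{-P}\vc$, where $\mathbf A=(\I-\K+\K\Sm^C)\Sm^P$. As $C\to\infty$, one eigenvalue of $\mathbf A$ tends to $-t(\Sm^P)_{12}$. So the filter diverges for large $C$ and suitable $\vc$.
\end{example}

\begin{example}[The value of $\omega_2$]
Let $n=1$, $g=0$, $f=\frac12(x-y)^2$ and $y_k=k\Delta$ with $\Delta>0$. Use exact predictions, $\alpha=\beta=1/2$ and $P=C=1$, so that $\zp=\zc=1/2$ and $\Q=\R=0$. With $\omega_2=\zc\zp$ and $\rho=1/8$, the point $\X=\W=\lambda_2=\gamma_1=1$, $\lambda_1=\gamma_2=0$ is a minimizer, and \eqref{eq:AE} would give $\mathrm{AE}\le\Delta/7$. But the error obeys $\varepsilon_{k+1}=(\varepsilon_k-\Delta)/4$, so $\mathrm{AE}=\Delta/3$.
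\end{example}

\begin{example}[The transposes]
In the abstraction, let $\omega_1=0$ and $\Q=\R^\tp=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. Without the transposes, the point $\X=\I$, $\W=\diag(0,1)$, $\lambda_1=\lambda_2=\gamma_1=1$, $\gamma_2=0$ is a minimizer for every $\rho$. But the constant noise $\vq_k=(0,1)$, $\vr_k=\mathbf0$ gives $\mathrm{AE}=1$, which violates \eqref{eq:AE} for small $\rho$.
\end{example}

\end{document}
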